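# Noiseless Preferences Are Not Optimal for Preference-Based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In preference-based reinforcement learning, an agent rolls out two trajectories and learns which one is preferred, with noise governed by a link function. Novoseller et al. (2020) gave a square-root regret rate for Dueling Posterior Sampling (DPS) under the linear link and asked about other links. We determine how much a better link can help. In general MDPs, no link improves the exponent. We therefore study MDPs in which the agent never chooses between gambles, which include all MDPs with deterministic or action-independent transitions. For these two classes, with $S$ states, $A$ actions, horizon $h$ and $N$ noiseless comparisons, the optimal Bayesian regret over log-concave priors is $\tilde\Theta(\min\{h,S\}^{1/4}\sqrt{SAN})$. A variant of DPS attains it. The noiseless link is, however, not the best one. With a rater who is exact half of the time and linearly noisy otherwise, exact DPS has regret $\tilde O(N^{1/4})$ for fixed $S,A,h$ and any prior. No link achieves a smaller exponent.

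## 1 INTRODUCTION

Preference-based reinforcement learning (PBRL) replaces numerical rewards with comparisons of trajectories. Its regret bounds typically grow as $\sqrt N$ in the number of comparisons, and the usual lower bounds attribute this to the rater's errors. One might therefore expect much lower regret from a rater who never errs. With deterministic transitions and a single initial state this is correct: backward induction finds an optimal policy with at most $SAh$ noiseless comparisons.

The protocol of Novoseller et al. (2020) has a feature that changes the answer. Its two rollouts are *independent*, so they need not begin in the same state. Their model admits every monotone link, and their experiments include nearly noiseless raters. Their asymptotic rate $S\sqrt{2AT\log A}$, over $T=2hN$ steps, covers only the linear link. This work asks how far that rate can be improved by changing the link.

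If actions choose between gambles, then no link beats $\sqrt N$. We call an MDP *gamble-free* if its optimal policy is optimal for every realization of the environment's randomness. Text generation from a random prompt is one example. Our results are as follows, where $m=\min\{h,S\}$.

| MDPs | Link | Optimal regret | Result |
|---|---|---|---|
| All | Any | $\Omega(\sqrt N)$ | Proposition 1 |
| Deterministic or action-independent, log-concave prior | Noiseless | $\tilde\Theta(m^{1/4}\sqrt{SAN})$ | Theorems 1, 2 |
| Gamble-free, fixed size, any prior | Best possible | $\tilde\Theta(N^{1/4})$ | Theorems 3, 4 |

A noiseless comparison is informative only when the two rollouts are close in rank. If the relevant initial states have probability $\mu$, the agent pays for its mistakes at rate $\mu$ but learns at rate $\mu^2$. A linearly noisy rater gives information from every pair but resolves small differences slowly. A mixture of the two raters does polynomially better than either.

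## 2 RELATED WORK

**Posterior sampling.** DPS extends Self-Sparring (Sui et al., 2017) to MDPs. Wu and Sun (2024) give finite-time guarantees for randomized PBRL with noisy links, and Goo and Hong (2026) prove minimax optimality of posterior sampling with numerical rewards. We use two ideas of Russo and Van Roy: transferring confidence sets to posterior samples (2014), and bounding total information by an entropy (2016). Querying where posterior samples disagree goes back to query by committee (Freund et al., 1997).

**Preference-based learning.** Saha et al. (2023) and Chen et al. (2022) obtain $\sqrt N$ regret with noisy links, and the latter also prove a lower bound. For adversarial aggregate feedback, the tight rate of Lancewicki and Mansour (2025) is $\sqrt{hSAN}$ in our normalization. Counting trajectories instead of policies, as we do, follows Zhang et al. (2025).

The closest work is that of Xu et al. (2020). They show that noiseless comparisons can misrank policies in stochastic MDPs, and they give policy search guarantees that cover deterministic MDPs with a fixed initial state. Contextual dueling bandits, including recent saturation-insensitive results (Zhang et al., 2026), compare two actions in the *same* context. Sun et al. (2024) advocate comparisons across prompts for reward modeling. We know of no earlier tight regret bound for noiseless comparisons of independent rollouts, or of one optimized over links.

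Two underlying phenomena are known from estimation. Comparisons with distant opponents carry little information (Chen et al., 2021), and noise can make one-bit measurements more informative (Davenport et al., 2014).

## 3 PROBLEM STATEMENT

**Preliminaries.** An MDP has $S$ states, $A$ actions, horizon $h$, and known transition and initial distributions. Let $d=SA$. A policy maps states and time indices to actions. We regard a stochastic policy as a randomly chosen deterministic one.

A trajectory is represented by its vector $x\in\mathbb R^d$ of state-action visit counts, and its utility is $\bar r^\top x$. Let $\mathcal X_0$ be the set of feasible visit vectors. The reward vector $\bar r$ is drawn from a known prior on
$$\mathcal R=\{r:0\le r^\top x\le1\text{ for all }x\in\mathcal X_0\}.$$

In iteration $i$, the agent selects policies $\pi_{i1},\pi_{i2}$ and observes independent rollouts with visit vectors $x_{i1},x_{i2}$. With $x_i=x_{i2}-x_{i1}$, it receives a label $y_i\in\{-\frac12,\frac12\}$ of mean $g(\bar r^\top x_i)$. The known *link* $g:\mathbb R\to[-\frac12,\frac12]$ is odd and non-decreasing. Two links are central:
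$$g_{\rm ideal}(z)=\tfrac12\operatorname{sgn}z,\qquad g_{\rm mix}(z)=\tfrac14(\operatorname{sgn}z+z)\quad\text{for }|z|\le1.$$
The second is the average of the noiseless link and the linear link $z/2$.

**Learning problem.** Let $V(\pi)$ be the expected utility of $\pi$ under $\bar r$. The Bayesian regret after $N\ge2$ iterations is
$$\mathrm{Reg}(N)=\mathbb E\sum_{i=1}^N\Big[2\max_\pi V(\pi)-V(\pi_{i1})-V(\pi_{i2})\Big].$$

**Assumptions.** Our upper bounds use the following property.

**Definition 1.** An MDP is *gamble-free* if its rollouts can be generated as $x(\omega,\pi)\in\mathcal X_0$ from a random seed $\omega$, and there is a planner $r\mapsto\pi_r$ with
$$r^\top x(\omega,\pi_r)\ge r^\top x(\omega,\pi)\quad\text{for all }r,\pi,\omega.\tag{1}$$
We write $x(\omega,r)=x(\omega,\pi_r)$ and let $\mathcal X\subseteq\mathcal X_0$ be the set of all such vectors.

**Lemma 1.** *If the transitions are deterministic or do not depend on the action, then the MDP is gamble-free for every initial distribution, with $\log|\mathcal X|\le Cm\log^2(2dh)$.*

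**Additional notation.** $C$ denotes a universal constant, and tildes hide factors polylogarithmic in $d,h,N$. A prior is *log-concave* if it has a log-concave density on some affine subspace. A Gaussian restricted to $\mathcal R$ is an example.

## 4 ALGORITHM

Let $\nu_i$ be the posterior of $\bar r$ before iteration $i$, and let $\hat r_i$ be its mean. *Exact DPS* draws $r_1,r_2$ independently from $\nu_i$ and plays $\pi_{r_1},\pi_{r_2}$. For noiseless preferences we use the following variant.

> **Algorithm 1: Scaled DPS.** In iteration $i$:
> 1. Draw $r_1,r_2\sim\nu_i$ and $t\sim\mathrm{Unif}[0,1]$ independently.
> 2. Set $\tilde r_j=\hat r_i+t(r_j-\hat r_i)$ for $j=1,2$.
> 3. With probability $1/2$, replace $\tilde r_1$ by $\hat r_i$.
> 4. Play $\pi_{\tilde r_1},\pi_{\tilde r_2}$ and update the posterior.

Step 2 randomizes the covariance scale, which Novoseller et al. treat as a hyperparameter in one of their models. Its purpose is to create a margin. A trajectory that overtakes the greedy one under $\tilde r_j$ beats it with room to spare under $r_j$.

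## 5 THEORETICAL RESULTS

This section states the results and sketches the arguments. Appendix A contains the full proofs. We first explain the restriction to gamble-free MDPs.

**Proposition 1.** *For every link and every $N$, there are an MDP with $(S,A,h)=(3,2,2)$ and a prior on which every algorithm has $\mathrm{Reg}(N)\ge\sqrt N/96$. For $g_{\rm ideal}$, the bound can be replaced by $N/64$.*

The second statement is a form of the obstruction noted by Xu et al. (2020).

**The regret of noiseless preferences.** Removing gambles does not remove the square root.

**Theorem 1.** *Let $S\ge3$, $A\ge2$, $h\ge2$ and $N\ge d\sqrt m$. Let $g$ be any link with $g(1/8)\ge\frac12-\frac1{200N}$, such as $g_{\rm ideal}$. There are an MDP whose transitions are both deterministic and action-independent, and a log-concave prior, on which every algorithm has*
$$\mathrm{Reg}(N)\ge\frac{m^{1/4}\sqrt{SAN}}{C\log^{3/2}(SA)}.$$

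*Proof sketch.* With probability $\mu$, an episode receives a known random offset and then makes about $m$ decisions, each worth about $1/m$. Otherwise its utility is zero. The unknown part of a comparison has size about $m^{-1/2}$, so the offsets usually decide the label. Only about $\mu^2N/\sqrt m$ comparisons are informative, while nearly $d$ are needed. Taking $\mu^2\approx d\sqrt m/N$ forces regret of order $\mu N$.

**Theorem 2.** *In every gamble-free MDP with link $g_{\rm ideal}$ and a log-concave prior, Scaled DPS has*
$$\mathrm{Reg}(N)=\tilde O\Big(\min\{d,\log(2|\mathcal X|)\}^{1/4}\sqrt{dN}\Big).$$
*For deterministic or action-independent transitions, this is $\tilde O(m^{1/4}\sqrt{SAN})$.*

*Proof sketch.* Call a comparison an upset if the trajectory ranked lower by $\hat r_i$ is truly better. Only $\tilde O(d)$ upsets occur in expectation. If a sampled trajectory is likely to improve on the greedy one, then two such trajectories often have nearly equal predicted utility. If their difference is uncertain, comparing them is likely to give an upset. Otherwise one can stand in for the other, and it upsets the greedy trajectory.

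**The best link.** We now optimize over the link itself.

**Theorem 3.** *Let $S\ge3$, $A\ge2$, $h\ge2$ and $J=\min\{S-2,\lfloor N^{1/3}\rfloor\}$. For every link, there are an MDP with deterministic, action-independent transitions and a prior on which every algorithm has $\mathrm{Reg}(N)\ge(JN)^{1/4}/320$.*

**Theorem 4.** *In every gamble-free MDP with link $g_{\rm mix}$ and any prior, exact DPS has*
$$\mathrm{Reg}(N)\le4+77\,|\mathcal X|^2N^{1/4}\log^{5/4}(2|\mathcal X|^2N^2).$$

*Proof sketch.* The jump of $g_{\rm mix}$ at zero limits the number of suboptimal rollouts to $\tilde O(\sqrt N)$. Its slope limits the sum of their squared losses to $\tilde O(1)$. The Cauchy–Schwarz inequality combines the two bounds.

**Discussion.** Since $|\mathcal X|\le d^h$, Theorem 4 is uniform over initial distributions. On the instances of Theorem 1, with $S,A,h$ fixed, replacing the perfect rater by the mixed one lowers the regret from $\Omega(\sqrt N)$ to $\tilde O(N^{1/4})$.

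Tuning a logistic link cannot do this. Theorem 1 covers temperatures $c\le1/(8\log(200N))$. At higher temperatures, a two-armed bandit already forces $\Omega(\sqrt N/\log N)$ regret (Remark 1).

The results have the following limits:

- The hard instances depend on $N$, so they constrain finite-time guarantees rather than asymptotics on one fixed instance.
- Theorem 2 concerns Scaled DPS and log-concave priors. We do not prove it for exact DPS.
- Theorems 3 and 4 match only in the exponent of $N$, and $|\mathcal X|$ can be exponential in $m$.

## 6 CONCLUSION

With independent rollouts, square-root regret persists when the rater makes no errors, and its dependence on the horizon is a fourth root. The smallest exponent that any link allows in gamble-free MDPs is $1/4$, and DPS attains it with a noisy rater. It remains open whether Theorem 2 extends to arbitrary priors, and how the regret under the best link depends on the size of the MDP.

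# APPENDICES

## A DERIVATION OF THE REGRET BOUNDS

The published facts that we use are stated in Appendix A.6.

### A.1 GAMBLE-FREE MDPS

*Proof of Lemma 1.* For action-independent transitions, let $\omega$ be the state sequence, and let $\pi_r$ take the first maximizer of $r(s,\cdot)$ in each state $s$. Then (1) holds, and one action is used per state.

For deterministic transitions, let $\omega$ be the initial state. Order visit vectors lexicographically by $(r^\top x,x(1),\dots,x(d))$. This order is translation invariant, so backward induction yields a policy $\pi_r$ that is maximal from every initial state. This gives (1).

Suppose a maximal trajectory $x$ uses $k+1$ distinct actions at a state $s$. It then contains $k$ excursions from $s$ to its next visit, with distinct first actions. If $2^k>h+1$, two different sets of these excursions have the same total length, and we may take the sets to be disjoint. Replacing either set by a second copy of the other gives feasible vectors $x+v$ and $x-v$ with $v\ne0$. One of them exceeds $x$ in the order, a contradiction.

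In both cases, each vector in $\mathcal X$ has at most $\min\{h,S(1+\log_2(h+1))\}$ nonzero entries. Each entry has at most $dh$ choices of position and value, which gives the bound. ∎

### A.2 THE LOWER BOUND FOR NOISELESS PREFERENCES

**The instance.** The *chain MDP* $\mathcal M(W,J,k,\mu)$ has an absorbing sink with reward zero and $W$ chains. Each chain has $J$ entry states, all of which lead into a path of $k$ decision states that ends in the sink. Actions do not affect transitions. An episode starts in the sink with probability $1-\mu$, and otherwise at a uniformly random entry state. Any remaining states are unreachable.

For Theorem 1, set
$$J=k=\min\Big\{h-1,\Big\lfloor\frac{S-1}2\Big\rfloor\Big\},\qquad W=\Big\lfloor\frac{S-1}{2k}\Big\rfloor,\qquad n=WkA.$$
Then $m/4\le k\le m$ and $d/6\le n\le d/2$. Also set
$$q=\frac1{10^5\log(2A)},\qquad\mu^2=\frac{qn\sqrt k}{200N}\le1,\qquad L=\sqrt{2\log(200d^2)},\qquad\Delta=\frac1{8kL}.$$

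The $j$th entry state of each chain has known reward $\frac14+\frac j{2k}$. The $n$ state-action pairs at decision states have rewards $\Delta\gamma$, where $\gamma\sim\mathcal N(0,I_n)$ is conditioned on $\|\gamma\|_\infty\le L$. This prior is log-concave, and every trajectory through a chain has utility in $[\frac18,\frac78]$.

Generate labels by drawing $U_i\sim\mathrm{Unif}[-\frac12,\frac12]$ and setting $y_i=\frac12$ exactly when $U_i<g(\bar r^\top x_i)$. Let $\zeta_i=\inf\{z:g(z)>U_i\}\in[-\infty,\infty]$. The label is positive if $\bar r^\top x_i>\zeta_i$ and negative if $\bar r^\top x_i<\zeta_i$.

When both rollouts enter chains, at entry indices $j_1$ and $j_2$,
$$\bar r^\top x_i=o+\Delta\gamma^\top z,\qquad o=\frac{j_2-j_1}{2k},\qquad\|z\|_2^2\le2k.$$
The vector $z$ depends on the two policies and chains, but not on $j_1,j_2$.

**A surrogate experiment.** Draw $\gamma\sim\mathcal N(0,I_n)$ without conditioning. We will *reveal* some linear measurements of $\gamma$. Let $\hat\gamma$ be the projection of $\gamma$ onto the span of the directions revealed so far. Run the algorithm with the following labels.

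- If both rollouts start in the sink, return the true label, which is a fair coin.
- If exactly one starts in the sink, declare the other the winner.
- If both enter chains and $|o+\Delta\hat\gamma^\top z-\zeta_i|\le\Delta L\sqrt{2k}$, reveal $\gamma^\top z$ and return the true label.
- Otherwise, return the label with the sign of $o+\Delta\hat\gamma^\top z-\zeta_i$.

This experiment depends on $\gamma$ only through adaptively chosen linear measurements. Given its past, $\gamma-\hat\gamma$ is therefore standard Gaussian on the orthogonal complement of the revealed span.

**Lemma 2.** *Every event concerning $\gamma$ and the algorithm's run has real probability at least its surrogate probability minus $0.02$. The expected number of revelations is at most $qn/100$.*

*Proof.* Using the same randomness, also run the algorithm with true labels. The two runs agree, and $\|\gamma\|_\infty\le L$, unless one of the following occurs in the surrogate:

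1. $\|\gamma\|_\infty>L$.
2. Some comparison of two chain rollouts has $|(\gamma-\hat\gamma)^\top z|>L\sqrt{2k}$.
3. Some $|U_i|\ge g(1/8)$.

The first two have total probability at most $2(n+\mu^2N)e^{-L^2/2}\le0.01$, since $n+\mu^2N\le d^2$. The third has probability at most $0.01$. Conditioning on $\|\gamma\|_\infty\le L$ can only increase the probability of a subset of that event. This proves the first claim.

Now condition on the past, both policies, both chains, $j_1$ and $\zeta_i$. Then $o$ is uniform on $k$ points spaced $1/(2k)$ apart. A revelation requires $o$ to lie in a fixed interval of length $\sqrt{2k}/(4k)$, which contains at most $1+\sqrt{k/2}\le2\sqrt k$ of these points. The expected number of revelations is thus at most $2\mu^2N/\sqrt k=qn/100$. ∎

We next show that so few measurements do not locate the best actions. Fix an iteration $i$, and let $\hat a(s)$ be the action of $\pi_{i2}$ at decision state $s$. Let $\bar\Phi$ be the standard Gaussian tail function.

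**Lemma 3.** *Suppose $\beta=\bar\Phi(v)\in[\frac1{2A},\frac1A]$. For a uniformly random decision state $s$, the surrogate experiment satisfies $P(\gamma_{s,\hat a(s)}>v)\le\beta+0.02$.*

*Proof.* For a coordinate $b=(s,a)$, let $Q_b$ be the squared length of the projection of the $b$th basis vector onto the revealed span. The sum $\sum_bQ_b$ is the dimension of that span. By Lemma 2 and Markov's inequality, at any iteration,
$$\sum_bP(Q_b>q)\le n/100.\tag{2}$$

Fix $b$. Stop the experiment when $\pi_{i2}$ has been chosen or, if this comes earlier, just before the first revelation that would make $Q_b>q$. Let $\mathcal G_b$ be the information available then, and evaluate $\hat\gamma_b$ and $Q_b$ at that time.

Each revelation adds a centered Gaussian to $\hat\gamma_b$. Its variance is the increase in $Q_b$, which is known before the revelation. Hence $\exp(\theta\hat\gamma_b-\theta^2Q_b/2)$ is a martingale for every real $\theta$. With $\Gamma$ an independent standard Gaussian, optional stopping gives
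$$Y:=\hat\gamma_b+\sqrt{q-Q_b}\,\Gamma\sim\mathcal N(0,q).$$
(This way of completing the variance is due to Maurey; see Eldan and Lehec, 2014.)

Let $f(y)=\bar\Phi((v-y)/\sqrt{1-q})$. Given $\mathcal G_b$, we have $\gamma_b\sim\mathcal N(\hat\gamma_b,1-Q_b)$, so $P(\gamma_b>v\mid\mathcal G_b)=\mathbb E[f(Y)\mid\mathcal G_b]$. This variable has mean $\beta$. By Jensen's inequality and Fact 3, its variance is at most
$$\beta^{2/(1+q)}-\beta^2\le\beta^2\big((2A)^{2q}-1\big)\le(\beta/100)^2.$$
Consequently, every $B\in\mathcal G_b$ satisfies $P(B,\gamma_b>v)\le\beta\,(P(B)+0.01)$.

Let $B_b\in\mathcal G_b$ be the event that the experiment stopped early or $\pi_{i2}$ selects $b$. By (2), $\sum_bP(B_b)\le n/100+n/A$. Therefore
$$\sum_sP(\gamma_{s,\hat a(s)}>v)\le\sum_bP(B_b,\gamma_b>v)\le\beta\Big(\frac nA+\frac n{50}\Big).$$
Divide by the number $n/A$ of decision states and use $\beta A\le1$. ∎

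*Proof of Theorem 1.* For $v$ and $\beta$ as in Lemma 3, the surrogate satisfies
$$P\big(\max_a\gamma_{s,a}>v\big)-\beta=(1-\beta)\big(1-(1-\beta)^{A-1}\big)\ge\tfrac12(1-e^{-1/4})>0.11.$$
By Lemmas 2 and 3, in the real experiment,
$$P\big(\gamma_{s,\hat a(s)}\le v<\max_a\gamma_{s,a}\big)\ge0.07.\tag{3}$$

The admissible $v$ form an interval $[v_1,v_2]\subseteq[0,\sqrt{2\log A}]$ over which $\log\bar\Phi$ falls by $\log2$. The Gaussian hazard rate is at most $1+v$ for $v\ge0$, so $v_2-v_1\ge\log2/(1+\sqrt{2\log A})$.

Integrating (3) over $v$ gives $\mathbb E[\max_a\gamma_{s,a}-\gamma_{s,\hat a(s)}]\ge0.07(v_2-v_1)$. Each of the $Wk$ decision states is visited with probability $\mu/W$. Hence
$$\mathrm{Reg}(N)\ge N\mu k\Delta\cdot0.07(v_2-v_1)=\frac{0.07(v_2-v_1)}{8L}\sqrt{\frac{qn\sqrt k\,N}{200}}\ge\frac{m^{1/4}\sqrt{dN}}{C\log^{3/2}d}.\qquad∎$$

### A.3 THE REGRET OF SCALED DPS

A noiseless label either leaves the posterior unchanged or restricts it to a halfspace, up to a null set. Every $\nu_i$ is therefore log-concave.

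Fix $\eta>0$. Call iteration $i$ an *upset* if, for $z=x_i$ or $z=-x_i$,
$$\hat r_i^\top z\le0\quad\text{and}\quad\bar r^\top z>\eta.$$

**Lemma 4.** *The expected number of upsets is at most $3d\log(1+4/\eta)$.*

*Proof.* The set $\mathcal R$ lies in the unit ball of the seminorm $\max_{x,x'\in\mathcal X_0}|r^\top(x-x')|$. By the volumetric covering bound, it can be partitioned into at most $(1+4/\eta)^d$ cells of diameter at most $\eta$. Let $Z$ be the cell containing $\bar r$.

Condition on the history and the two current rollouts, under which $\bar r$ still has law $\nu_i$. Take $z=\pm x_i$ with $\hat r_i^\top z\le0$. If $\bar r^\top z$ is almost surely constant, then $z$ cannot cause an upset. Otherwise, Fact 1 shows that the label indicating $\bar r^\top z>0$ has probability at most $1-1/e$.

If $\bar r^\top z>\eta$, however, then $r^\top z>0$ throughout $Z$, so that label is certain given $Z$. On an upset, the Kullback–Leibler divergence of the law of $y_i$ given $Z$ from its marginal law is thus at least $\log\frac e{e-1}>\frac13$.

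The conditional mutual information between $Z$ and $y_i$ is the mean of this divergence, so it is at least a third of the upset probability. By the chain rule, these informations sum in expectation to at most the entropy of $Z$. ∎

Now fix the history before iteration $i$ and write $\hat r=\hat r_i$. Draw $r\sim\nu_i$ and an independent seed $\omega$. Define
$$\xi=r-\hat r,\qquad x^t=x(\omega,\hat r+t\xi),\qquad D_t=\xi^\top(x^t-x^0).$$
Applying (1) to $\hat r$ and to $\hat r+t\xi$ gives, for $t\in(0,1]$,
$$0\le\hat r^\top(x^0-x^t)\le tD_t,\qquad r^\top(x^t-x^0)\ge(1-t)D_t.\tag{4}$$
Since $r,\hat r\in\mathcal R$, we also have $0\le D_t\le2$.

**Lemma 5.** *The conditional regret of iteration $i$ is at most $4G$, where $G=\int_0^1\mathbb ED_t\,dt$.*

*Proof.* By (1), the function $t\mapsto(\hat r+t\xi)^\top(x^t-x^0)$ is a maximum of finitely many affine functions. It vanishes at zero and has slope $D_t$ almost everywhere. The regret of the greedy policy $\pi_{\hat r}$ is therefore $\mathbb E\,r^\top(x^1-x^0)=G$.

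A sampled policy is independent of $\bar r$, so its expected utility given $t$ is $\mathbb E\,\hat r^\top x^t$. By (4), this falls short of the greedy policy's by at most $\mathbb ED_t$. After averaging over $t$, each played policy has regret at most $2G$. ∎

Let $\sigma(z)$ be the standard deviation of $\xi^\top z$, and define
$$\Lambda=\max\big\{|\xi^\top z|/\sigma(z):z\in\mathcal X-\mathcal X,\ \sigma(z)>0\big\},$$
with $\Lambda=0$ if the set is empty. When $\sigma(z)=0$, we have $\xi^\top z=0$ almost surely.

After $\xi$ is whitened on its span, $\Lambda$ is the largest absolute inner product of an isotropic log-concave vector with at most $|\mathcal X|^2$ unit vectors. For a standard Gaussian, this maximum has mean at most $\min\{\sqrt d,\sqrt{2\log(2|\mathcal X|^2)}\}$. Fact 2 then gives $P(\Lambda>\lambda)\le1/N$ for
$$\lambda=C\log(2N)\log(2d)\sqrt{\min\{d,\log(2|\mathcal X|)\}}\ge1.\tag{5}$$

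The next lemma is the main step. It converts a gain between two trajectories with the *same* seed into an upset between *independent* rollouts. Let $u(t)$ be the probability of an upset, given the history and the scale $t$.

**Lemma 6.** *Let $t\in(0,1)$ and $\delta\in(0,2]$, and suppose $w:=(1-t)\delta/(10\lambda)>\eta$. Then $\kappa:=P(D_t\ge\delta,\Lambda\le\lambda)$ satisfies $u(t)\ge\kappa^2w/72$.*

*Proof.* Take an independent copy $(r',\omega')$ of $(r,\omega)$, and let $x'$ be the corresponding copy of $x^t$. Partition $[0,1]$ into at most $2/w$ intervals of length at most $w$. Let $E$ be the event that:

- both copies satisfy $D_t\ge\delta$ and $\Lambda\le\lambda$;
- $\hat r^\top x^t$ and $\hat r^\top x'$ lie in the same interval;
- $\hat r^\top x'\le\hat r^\top x^t$.

By Cauchy–Schwarz over the intervals, the first two conditions hold with probability at least $\kappa^2w/2$. By symmetry, $P(E)\ge\kappa^2w/4$. Put $z=x'-x^t$, so that $-w\le\hat r^\top z\le0$ on $E$. We split $E$ into two parts.

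*The part $E_1$ where $\sigma(z)>8w$.* The pair $(x^t,x')$ has the law of the two rollouts when Step 3 makes no replacement. Let $\bar r\sim\nu_i$ be independent of both copies. On $E_1$, Fact 1 shows that $(\bar r-\hat r)^\top z>2w$ with conditional probability at least $\frac1e-\frac14>\frac19$. In that case $\bar r^\top z>w>\eta$, which is an upset. This branch of the algorithm therefore has upset probability at least $P(E_1)/9$.

*The part $E_2$ where $\sigma(z)\le8w$.* Here $|\xi^\top z|\le8\lambda w$, so (4) gives
$$r^\top(x'-x^0)=r^\top(x^t-x^0)+\hat r^\top z+\xi^\top z\ge10\lambda w-w-8\lambda w\ge w>\eta.$$
Also $\hat r^\top(x'-x^0)\le\hat r^\top(x^t-x^0)\le0$. The vector $x^0$ depends only on $\omega$, so $r$, $x^0$ and $x'$ are independent. They have the joint law of the true reward and the two rollouts when Step 3 makes the replacement. That branch therefore has upset probability at least $P(E_2)$.

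Each branch has probability $1/2$, so $u(t)\ge P(E)/18\ge\kappa^2w/72$. ∎

*Proof of Theorem 2.* Take $\eta=1/(20\lambda N^2)$. Lemma 6 then applies whenever $t\le1-1/N$ and $\delta\ge1/N$. For such $t$,
$$\mathbb ED_t=\int_0^2P(D_t\ge\delta)\,d\delta\le\frac3N+\int_0^2\sqrt{\frac{720\lambda u(t)}{(1-t)\delta}}\,d\delta\le\frac3N+76\sqrt{\frac{\lambda u(t)}{1-t}}.$$

Let $u_i=\int_0^1u(t)\,dt$ be the conditional upset probability. Integrate over $t$, using Cauchy–Schwarz on $[0,1-1/N]$ and $D_t\le2$ elsewhere. This yields $G\le5/N+76\sqrt{\lambda u_i\log N}$. By Lemmas 4 and 5 and Cauchy–Schwarz over the iterations,
$$\mathrm{Reg}(N)\le20+304\sqrt{3\lambda dN\,\log N\,\log(1+80\lambda N^2)}.$$
Substituting (5) proves the first claim, and Lemma 1 gives the second. ∎

### A.4 LOWER BOUNDS FOR EVERY LINK

Define $\psi(z)=\arcsin\sqrt{1/2+g(z)}$. This function is non-decreasing, takes values in $[0,\pi/2]$, and satisfies $\psi(-z)=\pi/2-\psi(z)$. We use the following form of Le Cam's method.

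**Lemma 7.** *Let the prior be uniform on $\{r_+,r_-\}$. Suppose that every deterministic policy is at least $\varepsilon$-suboptimal under one of these two vectors, and that every pair of policies satisfies*
$$\mathbb E\big(\psi(r_+^\top x_i)-\psi(r_-^\top x_i)\big)^2\le1/N.\tag{6}$$
*Then every algorithm has $\mathrm{Reg}(N)\ge\varepsilon N/16$.*

*Proof.* Given the policies, the rollouts have the same law under both hypotheses. Given the rollouts, the two label distributions have Hellinger affinity $\cos(\psi(r_+^\top x_i)-\psi(r_-^\top x_i))$. By (6), each iteration has conditional affinity at least $1-1/(2N)$.

The two laws $P_\pm$ of the whole run thus have affinity at least $(1-1/(2N))^N\ge1/2$. Le Cam's inequality gives $\int\min(dP_+,dP_-)\ge1/8$. Each iteration therefore has Bayesian regret at least $\varepsilon/16$. ∎

*Proof of Proposition 1.* In the initial state, action 1 earns $\theta$ and leads to a state with reward 0. Action 2 earns nothing, and leads to a state with reward 1 with probability $\theta_0$ and to the state with reward 0 otherwise. The only utility differences that involve $\theta$ are $\pm\theta$ and $\pm(\theta-1)$.

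Split $[0,1]$ into $K=\lceil2\sqrt N\rceil$ equal intervals. The function $\psi(\theta)+\psi(\theta-1)$ increases by at most $\pi/2$ in total, so on some interval it increases by at most $1/\sqrt N$. Let the two values of $\theta$ be that interval's endpoints, and let $\theta_0$ be its midpoint. Lemma 7 applies with $\varepsilon=1/(2K)\ge1/(6\sqrt N)$.

For $g_{\rm ideal}$, take $\theta\in\{\frac14,\frac34\}$ and $\theta_0=\frac12$. The left side of (6) is then zero, and $\varepsilon=\frac14$. ∎

*Proof of Theorem 3.* Set $\mu=\sqrt{J/(6N)}$, $K=\lceil3(JN)^{1/4}\rceil$ and $\Delta=1/(2K)$. Since $J\le N^{1/3}$, we have $K\ge2J$.

Consider the $K$ intervals $[2l\Delta,(2l+1)\Delta]$ for $0\le l<K$. The function $\psi$ increases by less than 1 on $[0,1]$, so on at least half of these intervals it increases by at most $2/K=4\Delta$. Let $o_1,\dots,o_J$ be the left endpoints of $J$ such intervals.

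Use the chain MDP $\mathcal M(1,J,1,\mu)$ with entry rewards $o_j$. At the decision state, one action earns $\Delta$ and the others earn zero. This action is action 1 under $r_+$ and action 2 under $r_-$. We may thus take $\varepsilon=\mu\Delta$.

If exactly one rollout enters the chain, the square in (6) is at most $16\Delta^2$. If both do, then under either hypothesis the utility difference lies within $\Delta$ of $o_{j_2}-o_{j_1}$. For fixed $j_1$, these $J$ windows have disjoint interiors, so the increments of $\psi$ over them sum to at most $\pi/2$. Their average square is at most $3/J$.

The left side of (6) is therefore at most $32\mu\Delta^2+3\mu^2/J\le1/N$. Lemma 7 and $K\le4(JN)^{1/4}$ give $\mathrm{Reg}(N)\ge N\mu\Delta/16\ge(JN)^{1/4}/320$. ∎

**Remark 1.** The logistic link $g(z)=(1+e^{-z/c})^{-1}-\frac12$ has $\psi'\le1/(4c)$. Applied to two arms with gap $\min\{1,c\}/\sqrt N$, Lemma 7 gives regret at least $\min\{1,c\}\sqrt N/16$.

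### A.5 THE REGRET OF DPS UNDER THE MIXED LINK

*Proof of Theorem 4.* Write $X=|\mathcal X|$ and $\ell=\log(2X^2N^2)$. For $a,b\in\mathcal X$, let $n_i(a,b)$ count the iterations $j<i$ with $(x_{j2},x_{j1})=(a,b)$.

Let $\mathcal C_i$ be the set of $r\in\mathcal R$ such that, for every previously observed pair, $g_{\rm mix}(r^\top(a-b))$ is within $\sqrt{\ell/(2n_i(a,b))}$ of that pair's average label. Hoeffding's inequality and a union bound over pairs and counts give $P(\bar r\notin\mathcal C_i)\le1/N$. Since $\mathcal C_i$ is determined by the history, the same bound holds for a posterior sample.

The link $g_{\rm mix}$ has slope $1/4$ and jumps by $1/4$ on each side of zero. For all $r,r'\in\mathcal C_i$ and $a,b\in\mathcal X$, it follows that
$$\big((r-r')^\top(a-b)\big)^2\le\frac{64\ell}{n_i(a,b)+1},\tag{7}$$
$$r^\top(a-b)>0\ge r'^\top(a-b)\quad\Longrightarrow\quad n_i(a,b)\le32\ell.\tag{8}$$
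Both statements are trivial when $n_i(a,b)=0$.

Given the history, draw $r,r'\sim\nu_i$ and one seed $\omega$, all independently. Let $x=x(\omega,r)$ and $x'=x(\omega,r')$. These have a common law $\rho_i$, and the pair actually played has law $\rho_i\otimes\rho_i$. Define
$$R_i=r^\top(x-x')\,\mathbb I[r,r'\in\mathcal C_i].$$
Then $\mathrm{Reg}(N)\le4+2\sum_i\mathbb ER_i$. By (1), $r^\top(x-x')\ge0\ge r'^\top(x-x')$.

*Squared losses.* Draw $x''\sim\rho_i$ independently. Then
$$0\le R_i\le(r-r')^\top(x-x'')+(r-r')^\top(x''-x').$$
Each of the pairs $(x,x'')$ and $(x'',x')$ has the law of the played pair. Applying (7) to both terms on the event $r,r'\in\mathcal C_i$ gives
$$\sum_i\mathbb ER_i^2\le256\,\ell\;\mathbb E\sum_i\frac1{n_i(x_{i2},x_{i1})+1}\le256\,\ell X^2(1+\log N)\le256\,\ell^2X^2.$$

*Number of losses.* Call $(a,b)$ *open* at iteration $i$ if $n_i(a,b)\le32\ell$. By (8), $R_i>0$ implies that $(x,x')$ is open. Given the history,
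$$P(x=a,x'=b)\le\min\{\rho_i(a),\rho_i(b)\}\le\sqrt{\rho_i(a)\rho_i(b)}.$$
Open pairs are played at most $33\ell X^2$ times in total. By Cauchy–Schwarz,
$$\sum_iP(R_i>0)\le\Big(NX^2\;\mathbb E\sum_i\sum_{(a,b)\text{ open}}\rho_i(a)\rho_i(b)\Big)^{1/2}\le X^2\sqrt{33\ell N}.$$

Combining the two bounds,
$$\sum_i\mathbb ER_i\le\Big(\sum_i\mathbb ER_i^2\Big)^{1/2}\Big(\sum_iP(R_i>0)\Big)^{1/2}\le16\cdot33^{1/4}X^2\ell^{5/4}N^{1/4}.$$
The theorem follows because $32\cdot33^{1/4}<77$. ∎

### A.6 FACTS ABOUT LOG-CONCAVE AND GAUSSIAN DISTRIBUTIONS

**Fact 1** (Lovász and Vempala, 2007, Lemmas 5.4 and 5.5). *A real log-concave variable with standard deviation $\sigma>0$ lies on each side of its mean with probability at least $1/e$. Its density is at most $1/\sigma$.*

**Fact 2.** *Let $Y$ be a log-concave vector in $\mathbb R^k$ with mean zero and identity covariance, and let $\Gamma\sim\mathcal N(0,I_k)$. For every seminorm and every $s>0$,*
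$$\mathbb E\|Y\|\le C\log(2k)\,\mathbb E\|\Gamma\|,\qquad P\big(\|Y\|>s\,\mathbb E\|Y\|\big)\le Ce^{-s/C}.$$

The first inequality combines Theorem 1 of Eldan and Lehec (2014) with Klartag (2023); see also Corollary 1.6 of Bizeul and Klartag (2025). The second is Borell's lemma, as quoted by Eldan and Lehec.

**Fact 3** (Gaussian hypercontractivity; Nelson, 1973). *Let $q\in(0,1)$, and let $Y\sim\mathcal N(0,q)$ and $Y'\sim\mathcal N(0,1-q)$ be independent. For every Borel set $B$,*
$$\mathbb E\big[P(Y+Y'\in B\mid Y)^2\big]\le P(Y+Y'\in B)^{2/(1+q)}.$$
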